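\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Chow}{Chow}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\lex}{lex}

\title{A proof that imitation from Chow parameters\\ needs Ackermannian precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that determining a degree-$d$ polynomial threshold function up to error $\varepsilon$ from its degree-$d$ Chow parameters requires a precision that is exponentially small in a power of $1/\varepsilon$ for $d=2$, an inverse tower for $d=3$, and one Ackermann level smaller for each further degree. This disproves the quasi-polynomial bound conjectured by Diakonikolas and Kane. For decision lists of width $d$ we prove a matching bound.

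Moreover, we prove that the lower bound is attained by pairs of polynomial threshold functions. Hence learning these functions while seeing $d$ of the $n$ attributes of each example can require $2^{\Omega(n)}$ examples, even when the target error tends to zero at an inverse-Ackermann rate.
\end{abstract}

\section{Introduction}

Many learning methods see a decision maker only through averages. Apprenticeship learning, for example, looks for a policy whose average features equal those of an expert \cite{AN04}. Kitaoka and Eto \cite{KE23} explained why this recovers every individual decision of an expert who solves a linear optimization problem. They pair the difference of the average features with the objective, which gives a sum of nonnegative terms, and they settle the remaining ties by a lexicographic order. Averages are estimated from data, however, so we also need to know how precisely they must be matched.

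The classical form of this question concerns a polynomial threshold function (PTF) of degree $d$ on the Boolean cube. Its Fourier coefficients of degree at most $d$, called its Chow parameters, determine it \cite{Cho61,Bru90}. Let $\delta_d(\varepsilon)$ be the precision at which they determine it up to error $\varepsilon$, in every dimension. This quantity governs the reconstruction of a PTF from approximate Chow parameters, as well as learning with restricted focus of attention \cite{BD98,BDJ98}.

For $d=1$, a line of work \cite{Gol06,OS11,DDFS14} showed that $1/\delta_1(\varepsilon)$ is at most quasi-polynomial in $1/\varepsilon$. For $d\ge2$, Diakonikolas and Kane \cite{DK19} proved that $\delta_d(\varepsilon)>0$. They report that their bound on $1/\delta_d(\varepsilon)$ is an Ackermann function of level $d+O(1)$, and they conjecture that the truth is quasi-polynomial for every fixed $d$. To our knowledge, no lower bound beyond quasi-polynomial was known.

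In this paper, we show that the conjecture fails for every $d\ge2$ and that Ackermannian growth is necessary. In Knuth's notation,
\[
\log_2\frac1{\delta_d(\varepsilon)}\ \ge\ 2\uparrow^{d-1}\Omega_d\Bigl(\log\frac1\varepsilon\Bigr).
\]
In a matching upper bound for decision lists, we apply the pairing argument of \cite{KE23} to one objective at a time along a lexicographic order. It shows that a disagreement decided by one objective can be hidden only by disagreements decided by objectives of higher priority. For decision lists, we determine how long such a chain of cancellations can be.

In \S2, we recall Chow parameters. In \S3, we give the pairing argument for lexicographic solvers. In \S4, we prove matching bounds for decision lists, which disprove the conjecture. In \S5, we obtain the lower bound with two PTFs and deduce a lower bound for learning.

\section{Chow parameters}

Let the state $s$ be uniform on $\{0,1\}^n$. For $I\subset\{1,\dots,n\}$ and $\psi\colon\{0,1\}^n\to\mathbb R$, we set
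\[
\chi_I(s):=\prod_{i\in I}(2s_i-1),\qquad
\psi^{\le d}:=\sum_{|I|\le d}\E[\psi\chi_I]\,\chi_I,\qquad
\|\psi\|:=(\E\psi^2)^{1/2}.
\]
We call $\Chow_d(f,g):=\|(f-g)^{\le d}\|$ the Chow distance.

A degree-$d$ PTF is a function $\sign(p)$ with $\deg p\le d$, where $\sign(0):=-1$. A $d$-decision list \cite{Riv87} is a sequence $(C_1,\sigma_1),\dots,(C_M,\sigma_M)$. Here $\sigma_j\in\{\pm1\}$, each $C_j$ is a conjunction of at most $d$ literals on distinct variables, and $C_M$ is empty. Its value is $\sigma_j$ for the first satisfied $C_j$. We identify a conjunction with its set of literals.

\begin{definition}
Let $\delta_d(\varepsilon)$ be the infimum of $\Chow_d(f,g)$ over all $n$, all degree-$d$ PTFs $f$, and all $g\colon\{0,1\}^n\to[-1,1]$ with $\E|f-g|\ge\varepsilon$. We define $\delta^{\mathrm{DL}}_d(\varepsilon)$ in the same way with $f$ ranging over $d$-decision lists.
\end{definition}

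We recall the known bounds for comparison. Our proofs do not use them.

\begin{proposition}[\cite{DDFS14,DK19}]
We have $\delta_1(\varepsilon)\ge\varepsilon^{O(\log^2(1/\varepsilon))}$ as $\varepsilon\to0$. For every $d$ and $\varepsilon>0$, we have $\delta_d(\varepsilon)>0$.
\end{proposition}

We define the Ackermann hierarchy on nonnegative integers by
\[
A_1(u):=2^u,\qquad A_{h+1}(u):=A_h^{(u)}(1),
\]
where $A^{(u)}$ is the $u$-th iterate of $A$. Thus $A_h(u)=2\uparrow^h u$, and $A_2(u)$ is a tower of height $u$. Induction on $h$ gives
\begin{equation}\label{eq:ack}
A_h(u+1)\ge2A_h(u),\qquad A_h(u)\ge2^u\ge2u.
\end{equation}

\section{Feature matching for lexicographic solvers}

A PTF is a solver in the sense of \cite{KE23}. The two actions at the state $s$ are $\pm(\chi_I(s))_{|I|\le d}$, the weights are the coefficients of $p$, and the average action is the vector of Chow parameters. With two actions, the argument of \cite[Theorems 4.1 and 5.2]{KE23} is the classical one of Chow.

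\begin{proposition}[\cite{Cho61,Bru90}]\label{prop:exact}
Let $f$ be a degree-$d$ PTF and let $g$ take values in $[-1,1]$. If $\Chow_d(f,g)=0$, then $f=g$. If $g\ne f$ takes values in $\{\pm1\}$, then $\Chow_d(f,g)\ge2^{1-n}$.
\end{proposition}

\begin{proof}
After subtracting a small constant from $p$, we have $f=\sign(p)$ with $p$ nowhere zero. Then
\[
\E\bigl[|f-g|\,|p|\bigr]=\E[(f-g)p]\le\|p\|\Chow_d(f,g),
\]
which gives the first claim. For the second, every Fourier coefficient of $f-g$ is a multiple of $2^{1-n}$.
\end{proof}

\begin{definition}
Let $p_0,\dots,p_T$ be polynomials of degree at most $d$, which we call objectives. The lexicographic solver $\lex(p_0,\dots,p_T)$ returns $\sign p_t(s)$ for the largest $t$ with $p_t(s)\ne0$. It returns $-1$ if there is no such $t$.
\end{definition}

This solver equals $\sign(\sum_t\Gamma^tp_t)$ for large $\Gamma$, so it is a degree-$d$ PTF. A decision list is the solver whose objectives are $\sigma_j1_{C_j}$ in reverse order. Therefore
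\begin{equation}\label{eq:compare}
\delta_d(\varepsilon)\le\delta_d^{\mathrm{DL}}(\varepsilon).
\end{equation}

\begin{lemma}\label{lem:pair}
Let $f=\lex(p_0,\dots,p_T)$ and let $g$ take values in $[-1,1]$. Let $U$ be the set of states at which some $p_{t'}$ with $t'>t$ is nonzero. Then
\[
\E\bigl[|f-g|\,|p_t|\,1_{U^c}\bigr]\le\|p_t\|\Chow_d(f,g)+\E\bigl[|f-g|\,|p_t|\,1_U\bigr].
\]
\end{lemma}

\begin{proof}
The function $(f-g)p_t$ equals $|f-g||p_t|$ outside $U$, and it is at least $-|f-g||p_t|$ on $U$. Its mean is at most $\|p_t\|\Chow_d(f,g)$.
\end{proof}

The last term vanishes for the objective of highest priority. At every other level, the disagreement may be cancelled by a smaller disagreement of higher priority. This leads us to ask how many times the cancellation can be repeated.

\section{Precision of imitation concerning decision lists}

In this section, we determine $\delta_d^{\mathrm{DL}}$ up to a constant factor in the argument of $A_{d-1}$.

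\begin{theorem}\label{thm:DL}
For every $d\ge2$ there is an integer $c_d$ such that, for every integer $k\ge128d^2$,
\[
A_{d-1}\Bigl(\Bigl\lfloor\frac{k}{128d^2}\Bigr\rfloor\Bigr)\le\log_2\frac1{\delta_d^{\mathrm{DL}}(2^{-k})}\le A_{d-1}(c_dk).
\]
\end{theorem}

Combining the first inequality with \eqref{eq:compare}, we obtain the following corollary. For its last claim we take $k=128d^3$.

\begin{corollary}\label{cor:conj}
We have $\delta_2(\varepsilon)\le2^{-(1/\varepsilon)^{\Omega(1)}}$, and $1/\delta_3(\varepsilon)$ is at least a tower of height $\Omega(\log(1/\varepsilon))$. No primitive recursive function of $d$ and $k$ bounds $1/\delta_d(2^{-k})$.
\end{corollary}

The upper bound needs two lemmas. The first is a standard argument with disjoint terms (cf.\ \cite{FSS84}).

\begin{lemma}\label{lem:cert}
Let $\mathcal C$ be a family of conjunctions of width at most $d$, and let $r\ge1$ be an integer. Outside an event of probability at most $d(1-2^{-d})^r$, every state that falsifies all members of $\mathcal C$ has a set of at most $d^2r$ false literals that meets all members of $\mathcal C$.
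\end{lemma}

\begin{proof}
We reveal variables in at most $d$ rounds. We call a conjunction alive if none of its revealed literals is false. If an alive conjunction is fully revealed, it is satisfied and we stop.

Otherwise, we take a maximal family of alive conjunctions whose sets of unrevealed variables are disjoint. If it has at least $r$ members, we stop. In this case the conditional probability that all of them are false is at most $(1-2^{-d})^r$. If it has fewer than $r$ members, we reveal their at most $dr$ remaining variables. By maximality, every alive conjunction loses an unrevealed variable.

After $d$ completed rounds, every alive conjunction is satisfied. If the state falsifies all members of $\mathcal C$, the revealed false literals therefore form the required set.
\end{proof}

\begin{lemma}\label{lem:short}
Let $d\ge2$ and $c,k\ge1$ be integers. Let $D_i,H_i$ $(1\le i\le T)$ be sets such that
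\[
|D_i|\le d,\qquad|H_i|\le c(k+i),\qquad D_i\cap H_i=\emptyset,\qquad D_{i'}\cap H_i\ne\emptyset\quad(i<i').
\]
Then $T\le A_{d-1}(c'k)$, where $c'$ depends only on $c$ and $d$.
\end{lemma}

\begin{proof}
We maintain a multiset of sets, called tokens, starting from the single token $\emptyset$. Before move $i$, every $D_{i'}$ with $i'\ge i$ will contain a token. Move $i$ removes a token $F\subset D_i$. If $|F|<d$, it also creates the tokens $F\cup\{\ell\}$ for $\ell\in H_i$.

This preserves the invariant. Indeed, suppose $i'>i$ and $F\subset D_{i'}$. Then $D_{i'}$ contains some $\ell\in H_i$, and $\ell\notin F$. Hence $|F|<d$ and $D_{i'}$ contains a new token.

We call $d-|F|$ the rank of the token $F$ and of the move that removes it. Let $w$ be $k$ plus the number of tokens created so far, counting the first one. Before move $i$ we have $w\ge k+i$. So a move multiplies $w$ by at most $\lambda:=c+1$, and a move of rank $0$ does not change $w$.

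We claim that for every $h\ge1$ there is an integer $\beta_h$, depending only on $c$ and $h$, such that a run of consecutive moves of rank at most $h$ takes $w$ to at most $A_h(\beta_hw)$. Such a run creates no token of rank $h$, so it has at most $w$ moves of rank $h$. For $h=1$, the final value is at most $\lambda^ww\le A_1((\lambda+1)w)$.

For $h>1$, we cut the run into at most $w+1$ parts. Each part is at most one move of rank $h$ followed by moves of lower rank. With $\beta:=\lambda\beta_{h-1}$, a part takes a value $w'$ to at most $A_{h-1}(\beta w')$. By \eqref{eq:ack},
\[
2\beta A_{h-1}(\beta w')\le A_{h-1}(2\beta w').
\]
Hence the final value is at most
\[
A_{h-1}^{(w+1)}(2\beta w)\le A_{h-1}^{(w+1)}\bigl(A_h(2\beta w)\bigr)=A_h(2\beta w+w+1),
\]
which proves the claim.

After the first move we have $w\le\lambda(k+1)$, and all later moves have rank at most $d-1$. Since $T$ is at most the final value of $w$, the lemma follows.
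\end{proof}

The next lemma constructs long systems of the same kind. We use case (a) here and case (b) in \S5.

\begin{lemma}\label{lem:long}
Let $d\ge2$ and $1\le q\le N_0\le N_1\le\cdots$ be integers. We assume one of the following:
\begin{enumerate}
\item[(a)] $m=d$, and $N_{t+N_t}\ge(1+1/q)N_t$ for all $t$;
\item[(b)] $m=d-1$, and $N_{t+1}\ge(1+1/q)N_t$ for all $t$.
\end{enumerate}
Then there are an integer $T$ with $N_T\ge A_{d-1}(\lfloor N_0/q\rfloor)$ and subsets $R_t,H_t$ $(0\le t\le T)$ of a set of $m+T$ elements such that:
\begin{enumerate}
\item[(1)] $|R_t|=m$, and for $t\ge1$ the set $R_t$ is obtained from $R_{t-1}$ by replacing an element $v_t$ with an element $z_t\notin R_{t-1}$;
\item[(2)] $|H_t|\le mN_t$, and $H_t$ is disjoint from $R_0\cup\dots\cup R_t$;
\item[(3)] $R_{t'}\cap H_t\ne\emptyset$ whenever $t<t'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We keep $m$ registers, each with its own stack. At time $0$, the registers hold distinct elements, stack $1$ holds $N_0$ further elements, and the other stacks are empty.

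At step $t$, let $j$ be the largest index of a nonempty stack. We discard the content of register $j$ and move one element of stack $j$ into it. If $j<m$, we also put $N_t$ new elements on stack $j+1$. The vector of stack sizes decreases lexicographically, so all stacks are empty at some time $T$. By then exactly $m+T$ elements have been used.

Let $R_t$ and $H_t$ be the contents of the registers and of the stacks after step $t$. Then (1) and (2) hold. For (3), let $j$ be the smallest index of a register changed in steps $t+1,\dots,t'$. Stack $j$ receives nothing during these steps. Hence the content of register $j$ at time $t'$ belongs to $H_t$.

It remains to bound $N_T$. A $j$-phase begins at a time $t$ when stack $j$ is filled, and ends when stacks $j,\dots,m$ are next all empty. It has $N_t$ rounds. A round is one step on register $j$, followed by a $(j+1)$-phase if $j<m$.

Every round of a $(d-1)$-phase multiplies $N$ by at least $1+1/q$. Indeed, in case (b) it is one step, and in case (a) it is a step $t'$ followed by $N_{t'}$ more steps. We set $w:=\lfloor N/q\rfloor\ge1$. Since $(1+1/q)^q\ge2$, a $(d-1)$-phase takes $w$ to at least $2^w=A_1(w)$.

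If every $(j+1)$-phase takes $w$ to at least $A_h(w)$, then every $j$-phase takes $w$ to at least $A_h^{(w)}(w)\ge A_{h+1}(w)$. The whole process is a $1$-phase, which gives the bound.
\end{proof}

We realize the elements of Lemma~\ref{lem:long} as blocks of variables. A \emph{port} $\pi$ is a block of four variables $e_{\alpha\beta}\in\{0,1\}$, indexed by $\alpha,\beta\in\{\pm1\}$. Distinct ports are disjoint. A port is \emph{off} if all four variables are $0$, and \emph{on} if exactly one is $1$. With $\chi_{\alpha\beta}:=2e_{\alpha\beta}-1$, we set
\[
x_\pi:=\sum_{\alpha,\beta}\alpha\beta\,e_{\alpha\beta}=\frac12\sum_{\alpha,\beta}\alpha\beta\,\chi_{\alpha\beta}.
\]
Then $x_\pi=0$ when $\pi$ is off, and $x_\pi=\pm1$ when $\pi$ is on. A product of the forms $x_\pi$ over distinct ports has norm $1$.

We say that $\psi$ \emph{begins with $Q$ in degree $j$} if $\psi^{\le j}=Q$ and $Q$ is a linear combination of the $\chi_I$ with $|I|=j$. Every function begins with its mean in degree $0$. We use the following product rule, which is immediate from the Fourier expansion. If two functions of disjoint sets of variables begin with $Q$ and $Q'$ in degrees $j$ and $j'$, then their product begins with $QQ'$ in degree $j+j'$.

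\begin{lemma}\label{lem:port}
\begin{enumerate}
\item[(1)] A port $\pi$ is on with probability $1/4$, and $x_\pi1_{\{\pi\text{ on}\}}$ begins with $x_\pi/4$ in degree $1$.
\item[(2)] For distinct ports $z,v$, let $G(z,v)$ be the event that $z$ is on and that $\chi_{\alpha\beta}=-\alpha\beta x_z$ for all four variables of $v$. It has probability $2^{-6}$, and $x_z1_{G(z,v)}$ begins with $2^{-6}(x_z-2x_v)$ in degree $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each event consists of four assignments of the variables involved. Given that $\pi$ is on, $x_\pi$ has mean $0$ and $x_\pi\chi_{\alpha\beta}$ has mean $\alpha\beta/2$. This proves (1). The same computation applies to $z$ on $G(z,v)$. For the variables of $v$, we have $x_z\chi_{\alpha\beta}=-\alpha\beta$ on $G(z,v)$, which gives the term $-2x_v$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:DL}}]
\emph{Lower bound.} We set $L_t:=k+t$, $N_t:=\lfloor L_t/(8d)\rfloor$ and $q:=16d$. Then $N_0\ge q$ and
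\[
N_{t+N_t}\ge N_t+\lfloor N_t/(8d)\rfloor\ge(1+1/q)N_t.
\]
We apply Lemma~\ref{lem:long}(a), take a port for each element, and set $X_t:=\prod_{\pi\in R_t}x_\pi$.

Let $B_t$ be the event that the ports of $R_t$ are on, the ports of $H_t$ are off, and, if $t\ge1$, the event $G(z_t,v_t)$ holds. Its probability is $2^{-j}$ for an integer $j\le2d+4+4dN_t\le L_t$. We shrink $B_t$ by requiring $L_t-j$ padding variables, which belong to no port, to be $0$. Thus $\Pr(B_t)=2^{-L_t}$. By Lemma~\ref{lem:long}(3), the events $B_t$ are disjoint.

Let $\psi_t:=X_t1_{B_t}$. By Lemma~\ref{lem:long}(1), (2), Lemma~\ref{lem:port} and the product rule,
\[
\psi_0^{\le d}=2^{-L_0}X_0,\qquad
\psi_t^{\le d}=2^{-L_t}X_t-2^{-L_{t-1}}X_{t-1}\quad(t\ge1).
\]
The sum telescopes, so $(\sum_t\psi_t)^{\le d}=2^{-L_T}X_T$.

We now define the decision list $f$. For $t=T,T-1,\dots,0$, we list the $4^d$ conjunctions that take one variable $e_{\alpha\beta}$ from each port of $R_t$. The label of such a conjunction is the product of its $d$ signs $\alpha\beta$. The list ends with the default value $-1$.

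On $B_t$, every conjunction listed for some $t'>t$ is false, because it uses a port that is off. Exactly one conjunction listed for $t$ is true, and its label is $X_t$. Hence $f=\psi_t$ on $B_t$, and $g:=f-2\sum_t\psi_t$ takes values in $\{\pm1\}$. We obtain
\[
\E|f-g|\ge2^{-k},\qquad\Chow_d(f,g)=2^{1-L_T}\le2^{-N_T}.
\]
Since $\lfloor N_0/q\rfloor=\lfloor k/(128d^2)\rfloor$, the lower bound follows.

\medskip
\emph{Upper bound.} Let $f$ be a $d$-decision list, let $\E|f-g|\ge2^{-k}$, and set $\delta:=\Chow_d(f,g)$. Let $U_j$ be the set of states that satisfy one of $C_1,\dots,C_j$, and let $W_j:=\E[|f-g|1_{U_j}]$. Then $W_0=0$ and $W_M\ge2^{-k}$. Lemma~\ref{lem:pair}, applied to the objective $\sigma_j1_{C_j}$, gives
\begin{equation}\label{eq:double}
W_j-W_{j-1}\le\delta+W_{j-1}.
\end{equation}

We set $\eta_i:=2^{-k-2i}$, and let $T\ge1$ be any integer with $\eta_T\ge\delta$. For $0\le i\le T$, let $j_i$ be the least index with $W_{j_i}\ge\eta_i$. By \eqref{eq:double}, $W_{j_i}\le3\eta_i$. For $i\ge1$ we also have $W_{j_{i-1}}\ge4\eta_i$. Since $|f-g|\le2$, we get
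\[
j_i<j_{i-1},\qquad\Pr(U_{j_{i-1}}\setminus U_{j_i})\ge\eta_i/2.
\]

We apply Lemma~\ref{lem:cert} to $C_1,\dots,C_{j_i}$ with $r=2^d(k+2i+d+1)$. The exceptional event has probability less than $\eta_i/2$. So some state in $U_{j_{i-1}}\setminus U_{j_i}$ has a set $H_i$ of false literals that meets each of $C_1,\dots,C_{j_i}$ and satisfies
\[
|H_i|\le d^2r\le d^22^d(d+3)(k+i).
\]
Let $D_i$ be a conjunction of index at most $j_{i-1}$ that this state satisfies. Then $D_i\cap H_i=\emptyset$. For $i'>i$, the index of $D_{i'}$ is at most $j_i$, so $D_{i'}$ meets $H_i$.

By Lemma~\ref{lem:short}, every such $T$ is at most $A:=A_{d-1}(c'k)$, where $c'$ depends only on $d$. Hence $\delta>\eta_{A+1}$. By \eqref{eq:ack},
\[
\log_2(1/\delta)\le k+2A+2\le4A\le A_{d-1}((c'+2)k).\qedhere
\]
\end{proof}

\section{Precision of imitation concerning two threshold functions}

The function $g$ of \S4 is not required to be a PTF. A learner who knows that the expert is a PTF might therefore hope to need less precision. In this section, we show that the same lower bound holds for such a learner.

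\begin{theorem}\label{thm:PTF}
For all integers $d\ge2$ and $u\ge1$, there are an integer $n\ge A_{d-1}(u)$ and degree-$d$ PTFs $f,g$ on $\{0,1\}^n$ such that
\[
\Pr(f\ne g)\ge2^{-770du},\qquad\Chow_{d-1}(f,g)=0,\qquad\Chow_d(f,g)=2^{1-n/25}.
\]
\end{theorem}

By Proposition~\ref{prop:exact}, the exponent $n/25$ is optimal up to a constant factor.

For the proof, we replace $G(z,v)$ by an event that is defined by affine equations and that shrinks the low-degree part by a large factor in one step. We split each sign into two random factors to keep it from leaking into other variables. This device comes from private circuits \cite{ISW03}.

\begin{lemma}\label{lem:gadget}
Let $K\ge1$. On $5K+9$ ports, four of which are named $z,v,y,y'$, there are an event $G$ and a linear form $b$ such that:
\begin{enumerate}
\item[(1)] $G$ is defined by affine equations with integer coefficients, and $\Pr(G)=2^{-19K-30}$;
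\item[(2)] on $G$, every port is on and $b=-x_zx_vx_y$;
\item[(3)] $x_zb\,1_G$ begins with $\Pr(G)\,(2^{1-K}x_zx_{y'}-x_vx_y)$ in degree $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
A port that is on \emph{stores} the pair $(\xi,\zeta)$ with $e_{\xi\zeta}=1$. Any function $F(\xi,\zeta)$ is then the value of the linear form $\sum F(\alpha,\beta)e_{\alpha\beta}$. In particular, $x_\pi=\xi\zeta$.

We take $K+6$ free signs $a_1,a_2,a_3,a_1',a_2',a_3',J_1,\dots,J_K$ and set
\begin{gather*}
w:=a_1a_2a_3,\qquad w':=-a_1'a_2'a_3',\qquad\kappa_0:=1,\qquad\kappa_i:=\min(\kappa_{i-1},J_i),\\
J_i^+:=-\kappa_{i-1}J_i,\qquad J_*:=\kappa_K+1-J_1.
\end{gather*}
All of these are signs, since $\kappa_K=1$ implies $J_1=1$.

We read $J$ as a binary number whose digit of weight $2^{i-1}$ is $(1+J_i)/2$. Then $J^+$ is $J+1$ modulo $2^K$. The indicator of overflow is $(\kappa_K+1)/2=(J_*+J_1)/2$. Hence
\begin{equation}\label{eq:inc}
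\sum_{i=1}^K2^{i-2}(J_i^+-J_i)+2^{K-1}(J_*+J_1)=1.
\end{equation}
For uniform free signs, both $J$ and $J^+$ are uniform, so
\begin{equation}\label{eq:means}
\E J_i=\E J_i^+=0,\qquad\E J_*=2^{1-K}.
\end{equation}

The ports store the following pairs, in this order:
\begin{itemize}
\item $(a_1,a_1')$, $(a_2,a_2')$, $(a_3,a_3')$, in the ports $z,v,y$ respectively;
\item $(a_1,a_2)$, $(a_1a_2,a_3)$, $(a_1',a_2')$, $(a_1'a_2',a_3')$;
\item $(\kappa_{i-1},J_i)$ for $1\le i\le K$;
\item $(w,\lambda)$ and $(w\lambda,w')$ for each of the $2K+1$ symbols $\lambda\in\{J_i,J_i^+,J_*\}$.
\end{itemize}
We write $\pi(\lambda)$ for the port that stores $(w\lambda,w')$, and we set $y':=\pi(J_*)$.

Apart from the first occurrence of each free sign, every stored sign is given by an affine form with integer coefficients in the variables of earlier ports. Let $G$ be defined by these equations, together with $\sum e_{\alpha\beta}=1$ for every port. The points of $G$ correspond bijectively to the values of the free signs. So $\Pr(G)=2^{K+6}/16^{5K+9}$, which proves (1).

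On $G$, we have $x_{\pi(\lambda)}=ww'\lambda$. Let $b$ be the left side of \eqref{eq:inc} with each symbol $\lambda$ replaced by $x_{\pi(\lambda)}$. Then $b=ww'=-x_zx_vx_y$ on $G$, which proves (2).

For (3), we condition on $G$, so that the free signs are independent and uniform. We need the correlations of
\[
\sigma:=x_zb=-a_2a_3a_2'a_3'
\]
with products of at most two variables. In a port that stores $(\xi,\zeta)$,
\begin{equation}\label{eq:expand}
\chi_{\alpha\beta}=\tfrac12(-1+\alpha\xi+\beta\zeta+\alpha\beta\xi\zeta).
\end{equation}
Each term of \eqref{eq:expand} is a function of $J$ times $\prod_{i\in P}a_i\prod_{i\in P'}a_i'$. We call $(P,P')$ its type. From the list of ports, the types that occur are:
\begin{itemize}
\item the one-sided types $(P,\emptyset)$ and $(\emptyset,P)$, where $P$ is $\{1\}$, $\{2\}$, $\{3\}$, $\{1,2\}$ or $\{1,2,3\}$;
\item the diagonal types $(P,P)$, where $P$ is $\emptyset$, $\{1\}$, $\{2\}$, $\{3\}$ or $\{1,2,3\}$.
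\end{itemize}
The four nonempty diagonal types occur only as the last term of \eqref{eq:expand}, in the ports $z$, $v$, $y$ and $\pi(\lambda)$ respectively.

A product of terms is uncorrelated with $\sigma$ unless the symmetric difference of their types is $(\{2,3\},\{2,3\})$. No single term has this type. Two one-sided types cannot give it, since $\{2,3\}$ is not in the list. A one-sided type and a diagonal type never give a diagonal type. Two diagonal types give it only for the pair $\{2\},\{3\}$ and the pair $\{1\},\{1,2,3\}$. For these two pairs,
\[
\E[\sigma x_vx_y\mid G]=-1,\qquad\E[\sigma x_zx_{\pi(\lambda)}\mid G]=\E\lambda.
\]
The coefficient $\alpha\beta/2$ of $\xi\zeta$ in \eqref{eq:expand} is also the coefficient of $\chi_{\alpha\beta}$ in $x_\pi$. Therefore
\[
(x_zb\,1_G)^{\le2}=\Pr(G)\Bigl(-x_vx_y+\sum_\lambda(\E\lambda)\,x_zx_{\pi(\lambda)}\Bigr).
\]
With \eqref{eq:means}, this proves (3).
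\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:PTF}}]
We set $N_0:=76u$ and $N_{t+1}:=N_t+\lceil N_t/76\rceil$. We apply Lemma~\ref{lem:long}(b) with $q=76$, and take a port for each element. For $t\ge1$, we set
\[
L_t:=10dN_t,\qquad K_t:=L_{t+1}-L_t+1\le L_t/38+1.
\]
We also set $L_0:=L_1=770du$ and $L:=L_{T+1}$. Then $L\ge N_T\ge A_{d-1}(u)$.

\medskip
\emph{The events.} We take a new port $y_0$. Let $G_0$ be the event that $y_0$ is on, and let $b_0:=x_{y_0}$. For $1\le t\le T$, let $G_t$ and $b_t$ be given by Lemma~\ref{lem:gadget} with $K=K_t$ and
\[
(z,v,y,y')=(z_t,v_t,y_{t-1},y_t).
\]
Here $y_t$ and the unnamed ports of the lemma are new.

Let $B_t$ be the event that $G_t$ holds, the ports of $R_t$ are on, and the ports of $H_t$ are off. Its probability is $2^{-j}$ for an integer $j$. For $t\ge1$,
\[
j\le19K_t+30+2(d-2)+4(d-1)N_t\le(9d-4)N_t+2d+45\le L_t.
\]
For $t=0$, we have $j\le2d+4(d-1)N_0\le L_0$. We shrink $B_t$ by requiring $L_t-j$ variables from a common pool of $L$ padding variables to be $0$. Thus $\Pr(B_t)=2^{-L_t}$. By Lemma~\ref{lem:long}(3), the events $B_t$ are disjoint.

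We set
\[
Z_t:=\prod_{\pi\in R_t}x_\pi,\qquad X_t:=Z_tx_{y_t},\qquad\psi_t:=Z_tb_t1_{B_t}.
\]
By Lemma~\ref{lem:gadget}(3), Lemma~\ref{lem:port}(1) and the product rule,
\[
\psi_0^{\le d}=2^{-L_1}X_0,\qquad\psi_t^{\le d}=2^{-L_{t+1}}X_t-2^{-L_t}X_{t-1}\quad(t\ge1).
\]
Summing over $t$, we obtain
\begin{equation}\label{eq:tele}
\Bigl(\sum_t\psi_t\Bigr)^{\le d}=2^{-L}X_T.
\end{equation}

\emph{The two solvers.} Each $B_t$ is defined by affine equations with integer coefficients. We combine them, with rapidly increasing multipliers, into one affine form $\Lambda_t$ whose zero set in the cube is $B_t$. We scale it so that $|\Lambda_t|>|b_t|$ outside $B_t$. We define
\[
p_t^\pm:=Z_t(\Lambda_t\pm b_t),\qquad f:=\lex(p_0^+,\dots,p_T^+),\qquad g:=\lex(p_0^-,\dots,p_T^-).
\]
Since $|R_t|=d-1$, both $f$ and $g$ are degree-$d$ PTFs.

Outside $B_t$, the objectives $p_t^+$ and $p_t^-$ are both positive, both negative or both zero. Hence $f=g$ outside $\bigcup_tB_t$. On $B_t$, Lemma~\ref{lem:long}(3) gives $Z_{t'}=0$ for all $t'>t$, while $p_t^\pm=\pm\psi_t\in\{\pm1\}$. Hence $f=\psi_t=-g$ on $B_t$. It follows that
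\[
f-g=2\sum_t\psi_t,\qquad\Pr(f\ne g)\ge\Pr(B_0)=2^{-770du}.
\]
By \eqref{eq:tele}, we have $\Chow_{d-1}(f,g)=0$ and $\Chow_d(f,g)=2^{1-L}$.

\medskip
\emph{The dimension.} We have $\sum_{t=1}^TK_t\le L+T$ and $T\le N_T\le L/20$. So the number of variables is
\[
4(d+T)+4\sum_{t=1}^T(5K_t+6)+L\le21L+48T+4d\le25L.
\]
We add irrelevant variables until $n=25L$.
\end{proof}

We now turn to learning with restricted focus of attention \cite{BD98}. Before each example, a $d$-RFA learner chooses a set $I$ of at most $d$ coordinates. It then sees $s_I$ and the label of $s$, for a new uniform state $s$. The learner may be adaptive, randomized and computationally unbounded, and it may output any Boolean function.

\begin{corollary}\label{cor:RFA}
Let $d,u,n$ be as in Theorem~\ref{thm:PTF}, and let $\varepsilon:=2^{-770du-2}$. Suppose that a $d$-RFA learner with $N$ examples learns every degree-$d$ PTF on $\{0,1\}^n$ to error at most $\varepsilon$, with probability at least $2/3$. Then
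\[
N\ge\tfrac13\,2^{n/25}\ge\tfrac13\,2^{A_{d-1}(u)/25}.
\]
\end{corollary}

\begin{proof}
Let $f,g$ be given by Theorem~\ref{thm:PTF}. For $|I|\le d$, the total variation distance between the laws of $(s_I,f(s))$ and $(s_I,g(s))$ is
\[
\tfrac12\,\E\bigl|\E[f-g\mid s_I]\bigr|\le\tfrac12\Chow_d(f,g)=2^{-n/25}.
\]
We couple the runs on $f$ and on $g$ one example at a time. Their outputs differ with probability at most $N2^{-n/25}$. No function has error at most $\varepsilon$ for both $f$ and $g$, so this probability is at least $1/3$.
\end{proof}

Since $n\ge2^u$, we have $1/\varepsilon\le4n^{770d}$. Corollary~\ref{cor:RFA} therefore means that, for every fixed $d\ge2$, no $d$-RFA learner has sample complexity polynomial or quasi-polynomial in $n$ and $1/\varepsilon$. For $d=3$ and infinitely many $n$, an error of $2^{-O(\log^*n)}$ already requires $2^{\Omega(n)}$ examples.

\section{Related work}

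\subsection*{Robust versions of Chow's theorem}
The closest work is \cite{DK19}, which proves $\delta_d(\varepsilon)>0$ by studying polynomials that vanish on most of the disagreement set. As a consequence, it obtains a $d$-RFA learner whose sample size is $n^{O(d)}$ times a function of $d$ and $\varepsilon$. Corollary~\ref{cor:RFA} shows that this function is Ackermannian for every learner.

The earlier bound $\delta_1(\varepsilon)\le\varepsilon^{\Omega(\log\log(1/\varepsilon))}$ of \cite{DDFS14} comes from H{\aa}stad's halfspaces with large weights \cite{Has94} on about $\log(1/\varepsilon)$ variables. Our functions have far more variables, and most of them matter only on very rare events. Under the Gaussian distribution, anti-concentration makes the required precision polynomial in $\varepsilon$ for fixed $d$ (cf.\ \cite{DKS18}).

\subsection*{Long chains}
Cancellation along a decision list is familiar from Beigel's ODD-MAX-BIT function \cite{Bei94}. The set pairs of \S4 are skew Bollob\'as systems \cite{Fra82} in which the sizes on one side may grow. The games in Lemmas~\ref{lem:short} and~\ref{lem:long} are simple relatives of the hydra game \cite{KP82}. Moreno Soc\'ias \cite{MS92} found chains of polynomial ideals of Ackermannian length, with a fixed number of variables and growing degrees. In our setting the degree is fixed. What grows is the number of variables that a disagreement event can afford to fix as its probability decreases.

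\section{Conclusion}

\subsection*{Precision concerning decision lists}
By pairing the feature difference with each objective of a lexicographic solver, we reduced the required precision to the length of a system of set pairs. Theorem~\ref{thm:DL} shows that $A_{d-1}(\Theta_d(\log(1/\varepsilon)))$ bits of precision are necessary and sufficient for $d$-decision lists. In particular, the quasi-polynomial conjecture of \cite{DK19} is false for every $d\ge2$.

\subsection*{Precision concerning two threshold functions}
Theorem~\ref{thm:PTF} gives the same Ackermann level when both functions are PTFs. It therefore limits every learner with focus $d$, whatever algorithm the learner uses.

\subsection*{Cases that remain open}
Our matching upper bound covers only decision lists. For general PTFs, our lower bound and the upper bound reported in \cite{DK19} may differ by a constant number of Ackermann levels, and we do not determine the exact level. Our cancellations also use that the features have the same degree as the objectives. We do not know whether features of degree $O(d)$ restore quasi-polynomial precision.

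\end{document}
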